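\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Ob}{\mathcal O}
\newcommand{\W}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Global Computation of the Pseudospectral Abscissa of Sparse Problems
via Block Krylov Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The standard global algorithms for the $\epsilon$-pseudospectral abscissa treat
the matrix as dense, while the standard large-scale algorithms converge only
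locally. We show that an arbitrary sparsity pattern can be exploited at high
accuracy without losing the global guarantee. Suppose that $n\times n$ matrices
can be multiplied in $O(n^\omega)$ operations, $2<\omega\le3$. For a matrix with
$O(n)$ nonzero entries, our randomized algorithm finds the abscissa to within
$\delta$, with high probability, in $n^{3-1/(\omega-1)+o(1)}$ bit operations,
times a polynomial in $\log(1/\delta)$ and the bit length of $\epsilon$ and the
entries. The exponent is smaller than $\omega$, and equals $5/2$ for classical
multiplication. Nothing is assumed about the eigenvalues. The bound extends to
sparse nonlinear eigenvalue problems, provided that their scalar functions have
efficiently computable polynomial approximations and a rectangle enclosing a
rightmost point with a margin is given. Conversely, under the $k$-cycle
hypothesis, the exponent cannot be less than $2$, either for the abscissa or for
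finding the eigenvalue that first-order perturbation theory selects. The results
are asymptotic, and the algorithm uses multiprecision arithmetic.
\end{abstract}

\section{Introduction}
For $A\in\C^{n\times n}$ and $\epsilon>0$, the $\epsilon$-pseudospectrum
collects the points that a perturbation of 2-norm at most $\epsilon$ can turn
into eigenvalues. The $\epsilon$-pseudospectral abscissa records how far this
set extends to the right:
\[
 \Lambda_\epsilon(A):=\{z\in\C \mid \sigma_{\min}(zI-A)\le\epsilon\},\qquad
 \alpha_\epsilon(A):=\max\{\re z\mid z\in\Lambda_\epsilon(A)\}.
\]
The sign of $\alpha_\epsilon(A)$ tells whether $x'=Ax$ is asymptotically stable
under all such perturbations, and $\alpha_\epsilon(A)/\epsilon$ is a lower bound
for its transient growth \cite{TE}.

Global algorithms go back to the bisection method of Byers \cite{Bye} and
include the criss-cross algorithm \cite{BLO,BM}. They solve dense Hamiltonian
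eigenvalue problems, at cubic cost however sparse $A$ is. Fast matrix
multiplication lowers the cost of dense eigenvalue computations to about
$n^\omega$ \cite{BGKS}, and special structure such as low rank can be exploited
\cite{KCC}. For general sparse matrices one turns to iterations that may stop at
a point that is only locally rightmost \cite{GO,KV,AM}. Ahmed and Mengi
\cite{AM} start their iteration from the eigenvalue attaining the maximum in the
first-order estimate
\begin{equation}\label{eq:first}
 \mathcal R_\epsilon(A):=\max_{\mu\in\Lambda(A)}
 \Big\{\re\mu+\frac{\epsilon}{|y_\mu^*x_\mu|}\Big\},
\end{equation}
where $x_\mu,y_\mu$ are unit right and left eigenvectors. This succeeds in most
of their experiments, but not in all. They point out that reliable and efficient
large-scale computation remains open, and suggest looking for the maximizer in
\eqref{eq:first} without a full eigendecomposition.

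We prove that sparsity alone lowers the cost of the global problem. If $A$ has
at most $\nu$ nonzero entries, $n\le\nu\le n^{\omega-1}$, then a randomized
algorithm computes $\alpha_\epsilon(A)$ to within $\delta$ in
\begin{equation}\label{eq:cost}
 n^{2+o(1)}\,\nu^{(\omega-2)/(\omega-1)}\,L^{O(1)}
\end{equation}
bit operations, where $L$ bounds $\log_2(n/\delta)$ and the bit lengths of
$\epsilon$ and the entries (Theorem~\ref{thm:matrix}). For $\nu=O(n)$ the
exponent of $n$ is
\[
 3-\frac1{\omega-1}=\omega-\frac{(\omega-2)^2}{\omega-1}.
\]
This is $2.5$ for classical multiplication and less than $2.272$ for
$\omega=2.372$ \cite{ADV}. The bound $9/4$ announced in \cite{OAI} would give
$2.2$. To our knowledge, no global algorithm for arbitrary sparsity patterns,
with polylogarithmic dependence on the accuracy, was known to improve on
$n^\omega$. We also show that a subquadratic algorithm for $\alpha_\epsilon(A)$,
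or for the maximizer in \eqref{eq:first}, would refute the $k$-cycle hypothesis
of fine-grained complexity (Corollary~\ref{cor:lower}).

More generally, consider a matrix-valued function
$T(\lambda)=\sum_{j=1}^\kappa t_j(\lambda)T_j$ with holomorphic $t_j$ and
weights $w_j\ge0$. As in \cite[Section 3]{AM}, its pseudospectrum is
\begin{equation}\label{eq:phi}
 \Lambda_\epsilon(T)=\{z\mid\varphi(z)\le\epsilon\},\quad
 \varphi(z):=\frac{\sigma_{\min}(T(z))}{g(z)},\quad
 g(z)^2:=\sum_jw_j^2|t_j(z)|^2,
\end{equation}
and $\alpha_\epsilon(T)$ is the largest real part in this set. Here there are
dense criss-cross algorithms for matrix polynomials \cite{MM} and locally
convergent methods for general $T$ \cite{MG,MMMV,AM}. We obtain \eqref{eq:cost}
in this setting too, when the $t_j$ can be approximated efficiently by
polynomials on a given rectangle that encloses a rightmost point with a margin
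(Assumption~\ref{ass} and Theorem~\ref{thm:nep}).

The closest earlier work concerns linear systems. Eberly et al.\ \cite{EGGSV}
combined block Krylov matrices, quickly applicable starting blocks and block
Hankel solvers in exact arithmetic. Peng and Vempala \cite{PV} made this work in
finite precision, and Nie \cite{Nie} improved their running time for one sparse
linear system to the exponents in \eqref{eq:cost}. We adopt their framework and
their balance between Krylov depth and precision. Two things must be added.
First, the Krylov estimates of \cite{PV,Nie}, like those of \cite{CEMMR}, are
for symmetric matrices with separated eigenvalues. A linear system can be
symmetrized, but an eigenvalue problem cannot. We prove an estimate for every
matrix after a small random diagonal perturbation. It does not need the well
conditioned eigenvectors supplied by pseudospectral shattering \cite{BGKS,SSZ}.
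Second, a global guarantee involves a continuum of shifted systems. We therefore
carry out entire rational iterations, rather than one inversion, on the
compressed matrices, and verify the outcome afterwards.

Section~\ref{sec:krylov} proves the Krylov estimate, and
Section~\ref{sec:rational} uses it to run rational iterations on a sparse
matrix. Section~\ref{sec:nep} derives the global algorithm for nonlinear
eigenvalue problems. Section~\ref{sec:matrix} specializes to matrices and gives
the lower bound. Two auxiliary proofs are in the appendices.

Throughout, $\|\cdot\|$ is the 2-norm and $X^+$ is the pseudoinverse. We use
fixed-point arithmetic, in which an operation on $p$-bit numbers costs
$p(\log p)^{O(1)}$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices with
$p$-bit entries can be multiplied in $n^\omega p(\log np)^{O(1)}$ bit
operations. Random numbers are uniform on $[-1,1]$ or on a finite set, and only
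the bits that are needed are generated. Given the size parameter $L$, a matrix
\emph{has cost $\nu$} if for all $p\ge L$ it and its adjoint can be applied to a
unit vector, with error $2^{-p}$, in $\nu p(\log\nu p)^{O(1)}$ bit operations.
We always take $\nu$ to be at least the order of the matrix. A matrix with at
most $\nu$ nonzero entries of $O(L)$ bits has cost $\nu$.

\section{Block Krylov matrices of a nonnormal matrix}\label{sec:krylov}
In this section $M\in\C^{N\times N}$ satisfies $\|M\|\le1/2$, and $N$ exceeds a
suitable absolute constant. We fix $0<\gamma\le1/2$ and an integer
$1\le m\le\sqrt N$, and set
\begin{equation}\label{eq:A}
 A:=M+\gamma\diag(d_1,\dots,d_N),\qquad
 \varrho:=(\gamma/12)^2,\qquad \sigma:=\varrho^{5m},
\end{equation}
where the $d_i$ are independent and uniform on $[-1,1]$. Thus $\|A\|\le1$. We
write $K_k(b):=[\,b,\ Ab,\ \dots,\ A^{k-1}b\,]$.

\subsection{The effect of a diagonal perturbation}
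The eigenvectors of $A$ can be exponentially ill conditioned in $N$, for
instance if $M$ is a multiple of a Jordan block. What the perturbation does
control is the number of very small singular values of a polynomial in $A$.

\begin{lemma}\label{lem:poly}
With probability at least $0.99$, the following holds for all $1\le k\le m$ and
all polynomials $p$ of degree less than $k$ with a unit coefficient vector: at
most $(k-1)N/(4m)$ singular values of $p(A)$ are smaller than $\sigma$.
\end{lemma}
\begin{proof}
For $a,b\in\C$, $a\ne0$, we have $\E|ad_i+b|^{-1/2}\le2|a|^{-1/2}$. The
determinant of $A-zI$ is affine in $d_N$, with slope $\gamma$ times the leading
principal minor of order $N-1$. By induction,
$\E|\det(A-zI)|^{-1/2}\le(4/\gamma)^{N/2}$. Markov's inequality gives
\[
 \Pr\big\{|\det((A-zI)/3)|<\varrho^N\big\}\le(12\varrho/\gamma)^{N/2}
 =\varrho^{N/4}.
\]
The disk $|z|\le2$ contains a $\varrho^{6m}$-net of at most $25\varrho^{-12m}$
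points. Since $m\le\sqrt N$, with probability at least $0.99$ we have
$|\det((A-zI)/3)|\ge\varrho^N$ at every point of the net. Assume this.

Write $p=c\,p_1\cdots p_{k-1}$, where each $p_i(\lambda)$ is either
$(\lambda-z)/3$ with $|z|\le2$, or $(1-w\lambda)/3$ with $|w|\le1/2$. The
coefficients of each factor have 1-norm at most one, so $|c|\ge1$ and
$\|p_i(A)\|\le1$. Factors of the second kind satisfy
$|\det p_i(A)|\ge6^{-N}\ge\varrho^N$. Move the roots of the factors of the first
kind to the net. This changes $p(A)/c$ by at most $m\varrho^{6m}$, and produces
a matrix $Y$ with $\|Y\|\le1$ and $|\det Y|\ge\varrho^{(k-1)N}$. Hence at most
$(k-1)N/(4m)$ singular values of $Y$ are below $\varrho^{4m}$. Finally,
$\varrho^{4m}-m\varrho^{6m}\ge\sigma$.
\end{proof}

Consequently, in any subspace of dimension $r$, one Krylov sequence can reach
about $rm/N$ independent directions.

\begin{lemma}\label{lem:volume}
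Let $A$ have the property in Lemma~\ref{lem:poly}. Let $W\in\C^{N\times r}$ have
orthonormal columns, and let $1\le k\le m$ satisfy $(k-1)N/m<r$. Put
$\Gamma(b):=K_k(b)^*WW^*K_k(b)$. There are a homogeneous polynomial $P$ of
degree $k$ on $\C^N$ and a unit vector $x$ such that
\[
 |P(b)|^2\le\det\Gamma(b)\ \text{ for all } b,\qquad
 |P(x)|\ge\big(\sigma/\sqrt{2N}\big)^k .
\]
\end{lemma}
\begin{proof}
Let $b$ be a standard complex Gaussian vector. We claim that
$\E\det\Gamma(b)\ge\sigma^{2k}$. For $k=1$ the expectation is $r$, so let
$k\ge2$. Identify $p\in\C^k$ with a polynomial, so that
$p^*\Gamma(b)p=\|W^*p(A)b\|^2$. Writing
$\int_{\C^k}e^{-p^*\Gamma p}\,dp=\pi^k/\det\Gamma$ in polar coordinates yields
\[
 1/\det\Gamma(b)=\E_p\|W^*p(A)b\|^{-2k},
\]
with $p$ uniform on the unit sphere. For each such $p$, the matrix $p(A)^*$ is
bounded below by $\sigma$ on a subspace of codimension less than $r/4$. So
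$W^*p(A)$ has more than $3r/4$ singular values that are at least $\sigma$, and
$3r/4>3(k-1)\ge k+1$. A standard Gaussian vector $h\in\C^{k+1}$ has
$\E\|h\|^{-2k}=1/k!$. Therefore $\E_b\|W^*p(A)b\|^{-2k}\le\sigma^{-2k}$ for
every $p$. The claim follows from Fubini's theorem and Jensen's inequality.

Since $\E\|b\|^{2k}\le(2N)^k$, homogeneity gives a unit vector $x$ with
$\det\Gamma(x)\ge\sigma^{2k}/(2N)^k$. By the Cauchy--Binet formula,
$\det\Gamma(b)$ is the squared norm of the vector of $k\times k$ minors of
$W^*K_k(b)$. Let $P(b)$ be the component of this vector along the direction that
it has at $b=x$.
\end{proof}

\subsection{Starting vectors that can be applied quickly}
Inner products with a dense Gaussian block would be too expensive. We use
instead sparse combinations of the evaluation vectors of a tensor product
Reed--Solomon code. Let $c:=\lceil\sqrt{\log_2N}\rceil$ and $q:=2^c$. As
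$q^c\ge N$, we may label the coordinates of $\C^N$ by distinct multi-indices
$a\in\{0,\dots,q-1\}^c$. Let $\Omega$ be the set of $2q$th roots of unity, and
for $\xi\in\Omega^c$ let $f_\xi:=(\xi^a)_a\in\C^N$. A \emph{random starting
vector} is
\begin{equation}\label{eq:b}
 b=\sum_{l=1}^{4qm}h_lf_{\xi_l},
\end{equation}
where the $h_l\in[-1,1]$ and $\xi_l\in\Omega^c$ are independent and uniform.

We need the inequality of Carbery and Wright \cite{CW}: if $F\ne0$ is a real
polynomial of degree at most $k$ and the random vector $h$ has a log-concave
density, then
\begin{equation}\label{eq:CW}
 \Pr\big\{|F(h)|\le t^k(\E F(h)^2)^{1/2}\big\}\le C_1kt\qquad(t>0),
\end{equation}
where $C_1\ge1$ is an absolute constant.

\begin{lemma}\label{lem:start}
Let $\chi:=q^{-cq}/(8C_1N)$. For every homogeneous polynomial $P$ of degree
$1\le k\le m$ and every unit vector $x$, the vector \eqref{eq:b} satisfies
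$|P(b)|\ge\chi^k|P(x)|$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Points of $\Omega$ are at least $2/q$ apart. By Lagrange interpolation, the
coefficients of a univariate polynomial of degree less than $q$ are at most
$q^q$ times its largest modulus on any $q$ points of $\Omega$. So on at least
half of $\Omega$, its modulus is at least $q^{-q}$ times that of its largest
coefficient. Applying this to one variable at a time, we find that every linear
functional $\psi$ on $\C^N$ satisfies
\begin{equation}\label{eq:good}
 |\psi(f_\xi)|\ge q^{-cq}N^{-1/2}|\psi(x)|
\end{equation}
for at least a fraction $2^{-c}=1/q$ of all $\xi$.

Let $\widetilde P$ be the symmetric $k$-linear form with
$\widetilde P(y,\dots,y)=P(y)$. Scan $f_{\xi_1},f_{\xi_2},\dots$ in order.
Having selected $y_1,\dots,y_{i-1}$, select as $y_i$ the next vector that
satisfies \eqref{eq:good} for
$\psi=\widetilde P(y_1,\dots,y_{i-1},\,\cdot\,,x,\dots,x)$. Selecting $k$
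vectors takes at most $kq$ draws on average. With probability at least $3/4$ we
therefore find indices $l_1<\dots<l_k\le4qm$ such that
\[
 \eta:=|\widetilde P(f_{\xi_{l_1}},\dots,f_{\xi_{l_k}})|
 \ge(q^{-cq}N^{-1/2})^k|P(x)|.
\]
Fix such $\xi_l$, and regard $P(b)$ as a polynomial in $h$. After multiplication
by a unimodular number, its real part $F$ has coefficient $k!\,\eta$ at
$h_{l_1}\cdots h_{l_k}$. Every other monomial of degree $k$ omits one of these
variables, and so is orthogonal to this one. Hence
$(\E F^2)^{1/2}\ge3^{-k/2}\eta$. Now \eqref{eq:CW} with $t=1/(4C_1k)$, together
with $k\le\sqrt N$, gives the asserted bound with conditional probability at
least $3/4$.
\end{proof}

\subsection{The smallest singular value}
Let $J:=\lfloor\log_2N\rfloor+1$ and $s:=J\lceil64N/m\rceil$. Let
$B\in\C^{N\times s}$ have independent columns of the form \eqref{eq:b}. Applying
$B$ or $B^*$ to a vector takes one FFT of size $(2q)^c$ and a product with a
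matrix having at most $4qms$ nonzero entries. Both numbers are $N^{1+o(1)}$.

\begin{theorem}\label{thm:krylov}
Let $\K:=[\,A^{m-1}B,\ \dots,\ AB,\ B\,]$ and $\theta:=(\sigma\chi)^2/(4N)$.
Then $\|\K\|\le N^2$. With probability at least $0.9$, the matrix $\K$ has rank
$N$ and
\[
 \|\K^+\|\le(3N^2/\theta)^J=(1/\gamma)^{mN^{o(1)}}.
\]
\end{theorem}
\begin{proof}
The $ms$ columns have norm at most $4qm\sqrt N$, which gives the first bound.
Fix $A$ with the property in Lemma~\ref{lem:poly}. Divide the columns of $B$
into $J$ equal groups, and let $\K_j$, $0\le j<J$, be the part of $\K$ generated
by group $j$. Put $\W_0:=\C^N$. Let $\W_{j+1}\subseteq\W_j$ be spanned by those
eigenvectors of the compression of $\K_j\K_j^*$ to $\W_j$ whose eigenvalues are
below $\theta^2$.

We first show that $\dim\W_{j+1}\le\frac12\dim\W_j$, except with probability
$e^{-N/m}$. Condition on the earlier groups, let $R:=\dim\W_j\ge1$, and put
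$k:=\lceil Rm/(2N)\rceil$. Reveal the vectors of group $j$ one at a time. Let
$G$ be the compression to $\W_j$ of $\theta^2I+\sum K_m(b)K_m(b)^*$, the sum
being over the vectors revealed so far. Let the columns of $W$ be orthonormal
eigenvectors of $G$ for its eigenvalues below $2\theta^2$, so that
$G^{-1}\succeq WW^*/(2\theta^2)$ on $\W_j$.

As long as $W$ has more than $R/2$ columns, Lemmas~\ref{lem:volume} and
\ref{lem:start} show that the next vector satisfies
$\det\Gamma(b)\ge(2\theta)^k$ with conditional probability at least $1/2$. Call
this a success. Once $W$ has at most $R/2$ columns, count every step as a
success. A success of the first kind multiplies $\det G$ by at least
\[
 \det\big(I+\Gamma(b)/(2\theta^2)\big)\ge\theta^{-k}.
\]
By the Azuma--Hoeffding inequality, the group has more than $8N/m\ge4R/k$
successes, except with probability $e^{-N/m}$. If all of them were of the first
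kind, $\det G$ would grow from $\theta^{2R}$ to more than $\theta^{-2R}$. This
is impossible, because $\|G\|\le\theta^2+N^4\le\theta^{-2}$. As $G$ only
increases, we conclude that $\dim\W_{j+1}\le R/2$.

Thus $\W_J=\{0\}$ with probability at least $0.9$ overall. For any $x$, let
$x_j$ be its orthogonal projection on $\W_j$ and put $r_j:=\|x-x_j\|$. Since
$\dist(x_j,\W_{j+1})\le\|\K_j^*x_j\|/\theta$, we have
\[
 r_0=0,\qquad r_{j+1}\le r_j+\big(\|\K^*x\|+N^2r_j\big)/\theta .
\]
Therefore $\|x\|=r_J\le(3N^2/\theta)^J\|\K^*x\|$.
\end{proof}

\section{Rational iterations on a sparse matrix}\label{sec:rational}
A \emph{program} of length $\ell$ with input $M$ sets $X_0=I$ and $X_1=M$, and
defines each of $X_2,\dots,X_\ell$ by one of the instructions
\[
 X_j=aX_u+bX_v,\qquad X_j=X_uX_v,\qquad X_j=X_u^{-1}\qquad(u,v<j).
\]
The scalars have $O(L)$ bits and modulus at most $2^L$. The program is
\emph{defined} at $M$ if all inverses exist. It is \emph{$L$-bounded} at $M$ if
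also $\|X_j\|\le2^L$ for all $j$. The rational function computed by a program
can have degree exponential in $\ell$.

The \emph{residuals} of matrices $Z_0,\dots,Z_\ell$ for the input $M$ are
$Z_0-I$, $Z_1-M$ and, according to the instruction, $Z_j-aZ_u-bZ_v$,
$Z_j-Z_uZ_v$ or $Z_jZ_u-I$.

\begin{lemma}\label{lem:residual}
Let $\beta\ge2^L$. Suppose that all $\|Z_j\|\le\beta$ and that all residuals
have norm at most $\rho\le(2\beta)^{-3(\ell+1)}$. Then the program is defined at
$M$, and $\|X_j-Z_j\|\le(2\beta)^{3j}\rho$.
\end{lemma}
\begin{proof}
Let $e=(2\beta)^{3(j-1)}\rho$ bound the earlier errors. A linear combination or
a product has error at most $\rho+(2\beta+e)e$. For an inversion,
$\|Z_jX_u-I\|\le2\beta e\le1/2$. So $X_u$ is invertible, and
$X_u^{-1}=(Z_jX_u)^{-1}Z_j$ is within $4\beta^2e$ of $Z_j$.
\end{proof}

Our compressed matrices will be block Toeplitz and rank deficient. For
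$\theta>0$ put $S^{(\theta)}:=(\theta^2I+S^*S)^{-1}S^*$. The singular value
decomposition shows that
\begin{equation}\label{eq:tik}
 \|S^{(\theta)}\|\le1/\theta,\quad
 \|SS^{(\theta)}\|,\ \|S^{(\theta)}S\|\le1,\quad
 \|SS^{(\theta)}S-S\|\le\theta .
\end{equation}
The next lemma is a finite-precision form of the superfast Toeplitz solvers
\cite{Mor,BA}; compare \cite{PV}. We need its cost to be nearly linear in the
precision, so a proof is included in Appendix~\ref{app:toep}.

\begin{lemma}\label{lem:toep}
Let $S$ be block Toeplitz with $m\times m$ blocks of order $s$, where $m$ is a
power of two. Let $Y\in\C^{ms\times s}$ and $0<\theta\le1$. If $ms$, $\|S\|$,
$\|Y\|$ and $1/\theta$ are at most $2^p$, then $SY$ and $S^{(\theta)}Y$ can be
computed with error $2^{-p}$ in $ms^\omega p(\log msp)^{O(1)}$ bit operations.
\end{lemma}

To check results we use random vectors, in the manner of Freivalds \cite{Fre}.
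If $v$ has independent entries $\pm N^{-1/2}$, then the Paley--Zygmund
inequality, applied to the component of $v$ along a leading right singular
vector of $X$, gives
\begin{equation}\label{eq:PZ}
 \Pr\big\{\|Xv\|\ge\|X\|/(2\sqrt N)\big\}\ge3/16 .
\end{equation}
Hence $O(L)$ products determine $\|X\|$ up to a factor $2\sqrt N$, except with
probability $2^{-5L}$.

\begin{theorem}\label{thm:program}
Let $M\in\C^{N\times N}$ have cost $\nu$, and let $m\le\sqrt N$ be a power of
two. Let a program of length $\ell$ and a unit vector $v$ be given, and suppose
that $\|M\|\le2^L$ and $N\ell\le2^L$. There is a randomized algorithm that uses
\[
 \big(N\nu m+N^\omega m^{2-\omega}\big)\,N^{o(1)}(\ell L)^{O(1)}
\]
bit operations and either gives up or returns a vector $y$. Except with
probability $2^{-L}$, the following hold.
\begin{enumerate}
\item If the program is $L$-bounded at $M$, the algorithm does not give up.
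\item If it returns $y$, the program is defined at $M$ and
$\|y-X_\ell v\|\le2^{-L}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $N$ and $L$ are large, by taking a direct sum of a bounded
number of copies of $M$. We may also assume $\|M\|\le1/2$, by rescaling, adding
one instruction and increasing $L$. Let $\tau:=2^{-C_2\ell L}$ for a large
constant $C_2$, and form $A$ as in \eqref{eq:A} with $\gamma:=\tau^2$.

\medskip\noindent\textbf{Compression.}
Draw independent blocks $B,C$ as in Theorem~\ref{thm:krylov}, and set
\[
 \K:=[\,A^{m-1}B,\dots,B\,],\qquad
 \Ob:=[\,C,\,A^*C,\dots,(A^*)^{m-1}C\,]^*,\qquad [X]:=\Ob X\K .
\]
Theorem~\ref{thm:krylov} applies to both $A$ and $A^*$. With probability at
least $0.8$, the matrices $\K,\Ob$ have rank $N$, and the norms of
$\K,\K^+,\Ob,\Ob^+$ are at most an explicit power of two $\Theta\ge1/\tau$ with
$\log_2\Theta=m\ell LN^{o(1)}$. We speak of the \emph{good case} if this happens
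and the program is $L$-bounded at $M$.

If $X$ commutes with $A$, then $[X]$ is block Toeplitz, with blocks $C^*A^kXB$,
$0\le k\le2m-2$. In particular, $[I]$ and $[A]$ are obtained from
$O(ms)=O(N\log N)$ products with $A$ and $C^*$. Rounding errors in these
products accumulate only additively, since $\|A\|\le1$.

\medskip\noindent\textbf{Execution.}
Consider the good case. Apply Lemma~\ref{lem:residual} with input $A$,
$Z_j=X_j$ and $\rho=\gamma$. It shows that the program is defined at $A$, with
values $X_j'$ such that $\|X_j'-X_j\|\le\tau/2$. These commute with $A$. We
compute block Toeplitz matrices $S_j$ with
\begin{equation}\label{eq:ej}
 \|S_j-[X_j']\|\le e_j:=\Theta^{10(j-\ell-2)}.
\end{equation}
Linear combinations are immediate. Products and inverses are both instances of
$XY^{-1}Z$, where $X,Y,Z$ are earlier values and $X,Y,Y^{-1},Z$ have norm at
most $\Theta$. Put
\[
 U:=\Ob XY^{-1}\Ob^+,\qquad V:=\K^+Y^{-1}Z\K .
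\]
These matrices have norm at most $\Theta^4$. From $\Ob^+\Ob=\K\K^+=I$ we get
\[
 [X]=U[Y],\qquad [Z]=[Y]V,\qquad [XY^{-1}Z]=U[Y]V .
\]
Let $S_X,S,S_Z$ be the stored approximations of $[X],[Y],[Z]$, with errors at
most $e:=e_{j-1}$. Then $S_X=US+E_1$ and $S_Z=SV+E_2$, where
$\|E_i\|\le2\Theta^4e$. Expanding the product and using \eqref{eq:tik} with
$\theta=e$, we obtain
\[
 \big\|S_XS^{(e)}S_Z-[XY^{-1}Z]\big\|\le20\,\Theta^8e .
\]
It is essential that this bound is linear in $e$ despite the rank deficiency.
Compute the first and last block columns of $S_XS^{(e)}S_Z$ to within $e$ by
Lemma~\ref{lem:toep}, and read off the $2m-1$ blocks of $S_j$ from them. The
resulting error is at most $2m(20\Theta^8+1)e\le e_j$, which proves
\eqref{eq:ej}.

The algorithm performs these computations whether or not the case is good. It
abandons the attempt if an entry of some $S_j$ exceeds $\Theta^4$, which cannot
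happen in the good case.

\medskip\noindent\textbf{Verification.}
Define, without forming them, the matrices
\[
 Z_j:=\K\,\Pi\,S_j\,\Pi\,\Ob,\qquad \Pi:=[I]^{(e_0)} .
\]
Each can be applied to a vector by Lemma~\ref{lem:toep} and $O(m)$ products with
$A$, $B$ and $C^*$. In the good case $[I]^+=\K^+\Ob^+$, so that
$X=\K[I]^+[X][I]^+\Ob$ for every $X$. Moreover $\|\Pi\|\le\Theta^2$ and
$\|\Pi-[I]^+\|\le e_0^2\Theta^6$. With \eqref{eq:ej} this gives
$\|Z_j-X_j'\|\le\tau/2$, and hence $\|Z_j-X_j\|\le\tau$. In particular
$\|Z_j\|\le2^{L+1}$, and the residuals of the $Z_j$ for the original input $M$
have norm at most $2^{L+3}\tau$.

Test these two kinds of inequalities on $O(L)$ fresh random vectors, with a
factor two of slack for rounding. The tests pass in the good case. In any case,
except with probability $2^{-3L}$, passing implies by \eqref{eq:PZ} that
Lemma~\ref{lem:residual} applies with $\beta=2^{3L}$ and $\rho=2^{3L}\tau$. For
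$C_2$ large, the program is then defined at $M$ and
$\|Z_\ell-X_\ell\|\le2^{-L-1}$. We return $Z_\ell v$, computed to within
$2^{-L-1}$. We give up after $L+1$ unsuccessful independent attempts. This
proves both assertions.

\medskip\noindent\textbf{Cost.}
The moments $C^*A^kB$, and the inputs and outputs of Lemma~\ref{lem:toep}, are
needed to $p=O(\ell\log\Theta)=m\ell^2LN^{o(1)}$ bits. Up to factors
$N^{o(1)}(\ell L)^{O(1)}$, the moments cost $N\nu p$ and the block Toeplitz
computations cost $ms^\omega p$. Since $s=O((N/m)\log N)$, the bound follows.
\end{proof}

\section{Global computation of the pseudospectral abscissa of a nonlinear
eigenvalue problem}\label{sec:nep}
We return to $T$, $\varphi$ and $g$ in \eqref{eq:phi}, and write
$\alpha:=\alpha_\epsilon(T)$. The $t_j$ are holomorphic near a given rectangle
$Q=[x_0,x_1]\times[y_0,y_1]\subset\C$, and $\delta>0$ is the required accuracy.

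\begin{assumption}\label{ass}
The integer $L\ge\kappa$ has the following properties.
\begin{enumerate}
\item The numbers $n$, $\|T_j\|$, $w_j$, $\epsilon$, $1/\epsilon$, $1/\delta$
are at most $2^L$, and so are $|z|$, $|t_j(z)|$, $1/g(z)$ for $z\in Q$. The
weights, $\epsilon$ and the corners of $Q$ have at most $L$ fractional bits.
\item For $p\ge L$, polynomials that approximate the $t_j$ on $Q$ to within
$2^{-p}$ can be computed in $p^{O(1)}$ bit operations.
\item The rectangle contains a globally rightmost point of
$\Lambda_\epsilon(T)$, and $\varphi\ge(1+2^{-L})\epsilon$ on its top, bottom and
right sides.
\end{enumerate}
\end{assumption}

Part 2 holds for monomials of degree at most $L$. By Taylor's theorem it also
holds for $e^{-\tau\lambda}$, if the delay $\tau$ has $O(L)$ bits and
$|\tau z|\le L$ on $Q$. No coefficient is required to be invertible, and no
eigenvalue is required to be simple.

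\subsection{Separation from the pseudospectrum}
For $x_0\le x<x_1$, let $Q_x:=[x,x_1]\times[y_0,y_1]$. The second part of the
following lemma turns a gap in $x$ into a gap in $\epsilon$. This is why we
obtain a forward error bound.

\begin{lemma}\label{lem:max}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item If $\varphi>\epsilon$ on $\partial Q_x$ and $T$ has no eigenvalue in
$Q_x$, then $x>\alpha$.
\item If $x\ge\alpha+\delta/2$, then $\varphi\ge(1+2^{-3L-3})\epsilon$ on $Q_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Away from the eigenvalues, $1/\varphi$ is the norm of the holomorphic function
$[\,w_1t_1T^{-1},\dots,w_\kappa t_\kappa T^{-1}\,]$. So $\log\varphi$ is
superharmonic, and part 1 follows from the minimum principle.

We have $\alpha<x_1$, and $\varphi\ge\epsilon$ on $Q_\alpha$ by continuity. The
inequality
\[
 \log\varphi(z)\ge\log\epsilon+\frac{\re z-\alpha}{x_1-x_0}\,\log(1+2^{-L})
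\]
holds on $\partial Q_\alpha$. Its right side is harmonic, so it holds on all of
$Q_\alpha$. This implies part 2.
\end{proof}

\subsection{Locating eigenvalues with square roots}
For $a\ne b$ in $\C$, let $r_{a,b}(z)$ be the principal square root of
$(z-b)/(z-a)$. It is holomorphic off the segment $[a,b]$. Newton's iteration for
it \cite[Chapter 6]{Hig} is the program
\begin{equation}\label{eq:newton}
 W=(M-bI)(M-aI)^{-1},\qquad Y_0=I,\qquad
 Y_{j+1}=\tfrac12\big(Y_j+WY_j^{-1}\big).
\end{equation}
All zeros and poles of the scalar iterates lie on the segment. This leads to the
next lemma, proved in Appendix~\ref{app:newton}.

\begin{lemma}\label{lem:newton}
Suppose that $\|M\|$, $|a|$, $|b|$ and $1/|a-b|$ are at most $2^L$.
\begin{enumerate}
\item If $\|(zI-M)^{-1}\|\le2^L$ on $[a,b]$, then \eqref{eq:newton} is defined,
and $W$, $Y_j$, $Y_j^{-1}$ have norm $2^{O(L)}$, uniformly in $j$. For $p\ge2$,
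we have $\|Y_k-r_{a,b}(M)\|\le2^{-p}$ whenever $k\ge C_3(L+\log p)$, where $C_3$
is an absolute constant.
\item If $M$ has an eigenvalue on $[a,b]$ and $I-WY_k^{-2}$ is defined, then
$\|I-WY_k^{-2}\|\ge1$.
\end{enumerate}
\end{lemma}

Let $a_1,\dots,a_4,a_5=a_1$ be the corners of $Q_x$ in counterclockwise order.
For $z\notin\partial Q_x$, the numbers $(z-a_{i+1})/(z-a_i)$ have product one,
and their principal arguments add up to $2\pi$ times the winding number of
$\partial Q_x$ about $z$. Hence
\begin{equation}\label{eq:sign}
 \prod_{i=1}^4r_{a_i,a_{i+1}}(z)=
 \begin{cases}-1&\text{inside }Q_x,\\ \phantom{-}1&\text{outside }Q_x.\end{cases}
\end{equation}

We say that a program with input $M\in\C^{N\times N}$ \emph{passes} if, on
$O(L')$ random vectors as in \eqref{eq:PZ}, the algorithm of
Theorem~\ref{thm:program} always returns a vector of norm at most
$1/(4\sqrt N)$. Here $L'=L^{O(1)}$ is a sufficiently large size parameter.
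Except with probability $O(L'2^{-L'})$, an $L'$-bounded program with
$\|X_\ell\|\le1/(8\sqrt N)$ passes, while a program that is undefined or has
$\|X_\ell\|\ge1$ does not.

\subsection{The algorithm}
It remains to produce suitable matrices. An ordinary linearization would give a
pencil, and inverting one of its coefficients would destroy sparsity. We avoid
this by adding a small leading term that is a multiple of the identity.

Parametrize the left side of $Q_x$ affinely by $z(t)$, $t\in[-1,1]$. Let
\[
 H(t):=T(z(t))^*T(z(t))-\epsilon^2g(z(t))^2I,\qquad \mu:=2^{-7L-4}.
\]
Then $H(t)\succeq4\mu I$ whenever $\varphi(z(t))\ge(1+2^{-3L-3})\epsilon$. This
is always so at $t=\pm1$. Replace the $t_j$ by polynomials with error
$2^{-O(L)}$, to obtain a Hermitian matrix polynomial $\widetilde H$ within $\mu$
of $H$ on $[-1,1]$. With an even $D>\deg\widetilde H$, $D=L^{O(1)}$, put
\begin{equation}\label{eq:P1}
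 P_1(t):=\widetilde H(t)+\mu(t^D-2)I,\quad\text{so that}\quad
 H-3\mu I\preceq P_1\preceq H\ \text{ on }[-1,1].
\end{equation}
In the same way, take a polynomial approximation $\widetilde T$ of $T$, a degree
$D'>\deg\widetilde T$ and a power of two $\mu'=2^{-L^{O(1)}}$ such that
\begin{equation}\label{eq:P2}
 P_2(z):=\widetilde T(z)+\mu'z^{D'}I\quad\text{satisfies}\quad
 \|P_2-T\|\le2^{-2L-1}\ \text{ on }Q .
\end{equation}
Let $M_1$ and $M_2$ be the block companion matrices of the monic polynomials
$P_1/\mu$ and $P_2/\mu'$. The eigenvalues of $M_i$ are the zeros of $\det P_i$.
Block elimination in $(zI-M_i)u=v$ shows that
\begin{equation}\label{eq:comp}
 \|M_i\|\le2^{L^{O(1)}},\qquad
 \|(zI-M_i)^{-1}\|\le2^{L^{O(1)}}\big(1+\|P_i(z)^{-1}\|\big)
\end{equation}
for $|z|\le2^L$. The coefficients of $P_1,P_2$ are linear combinations of $I$,
$T_j$ and $T_i^*T_j$, and are never formed. If all $T_j$ have cost $\nu$, then
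$M_1,M_2$ have order $nL^{O(1)}$ and cost $\nu L^{O(1)}$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $T$, $\epsilon$, $\delta$, $Q$, $L$ as in Assumption~\ref{ass}, and a
sufficiently large $k=L^{O(1)}$.
\ENSURE An estimate of $\alpha_\epsilon(T)$.
\STATE $x_-\gets x_0$, $\;x_+\gets x_1$.
\WHILE{$x_+-x_->\delta/2$}
\STATE $x\gets(x_-+x_+)/2$.
\STATE Test the program $I-WY_k^{-2}$ for the input $M_1$ and the segment
$[-1,1]$.
\STATE If it passes, test the program $Y_k^{(1)}Y_k^{(2)}Y_k^{(3)}Y_k^{(4)}-I$
for the input $M_2$, where $Y_k^{(i)}$ belongs to the side $[a_i,a_{i+1}]$ of
$Q_x$.
\STATE If both pass, $x_+\gets x$. Otherwise $x_-\gets x$.
\ENDWHILE
\RETURN $x_-$.
\end{algorithmic}
\caption{Global computation of the pseudospectral abscissa}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:nep}
Suppose that Assumption~\ref{ass} holds and that each $T_j\in\C^{n\times n}$ has
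cost $\nu$, where $n\le\nu\le n^{\omega-1}$. With probability at least
$1-2^{-L}$, Algorithm~\ref{alg} returns a number within $\delta$ of
$\alpha_\epsilon(T)$. It uses
$n^{2+o(1)}\nu^{(\omega-2)/(\omega-1)}L^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
There are $O(L)$ tests. With the stated probability none of the exceptional
events occurs, and we assume this.

If the left side of $Q_x$ meets $\Lambda_\epsilon(T)$, then by \eqref{eq:P1}
some $P_1(t)$ is not positive definite. As $P_1(\pm1)$ is positive definite,
$M_1$ has an eigenvalue in $(-1,1)$. By part 2 of Lemma~\ref{lem:newton}, the
first test fails. If instead $x\ge\alpha+\delta/2$, then $P_1\succeq\mu I$ on
$[-1,1]$ by Lemma~\ref{lem:max}. By \eqref{eq:comp} and part 1 of
Lemma~\ref{lem:newton}, the first test passes.

Suppose that the first test has passed. Then $\varphi>\epsilon$ on
$\partial Q_x$, so $\sigma_{\min}(T)>2^{-2L}$ there. By \eqref{eq:P2}, every
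convex combination of $T$ and $P_2$ is invertible on $\partial Q_x$, with
inverse of norm at most $2^{2L+1}$. By the argument principle, $T$ and $M_2$
have equally many eigenvalues in $Q_x$. By \eqref{eq:comp} and
Lemma~\ref{lem:newton}, the second program is $L'$-bounded, and its value is
within $1/(8\sqrt N)$ of $\Sigma-I$. Here $N$ is the order of $M_2$, and
$\Sigma$ is the function \eqref{eq:sign} evaluated at $M_2$. If there is no
eigenvalue in $Q_x$, then $\Sigma=I$. Otherwise $\|\Sigma-I\|\ge2$. So the
second test passes exactly when $T$ has no eigenvalue in $Q_x$.

In view of Lemma~\ref{lem:max}, both tests pass if $x\ge\alpha+\delta/2$, and
they can both pass only if $x>\alpha$. Therefore
$x_--\delta/2\le\alpha\le x_+$ throughout, which proves the error bound.

Finally, let $m$ be the largest power of two not exceeding
$n/\nu^{1/(\omega-1)}$. Our restrictions on $\nu$ and $\omega$ give
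$1\le m\le\sqrt n$. Both $n\nu m$ and $n^\omega m^{2-\omega}$ are
$O(n^2\nu^{(\omega-2)/(\omega-1)})$, and Theorem~\ref{thm:program} gives the
cost.
\end{proof}

\section{The pseudospectral abscissa of a matrix}\label{sec:matrix}
\subsection{Upper bound}
Take $T(\lambda)=\lambda I-A$ with weights $0$ and $1$, so that $g=1$ and
$\varphi(z)\ge|z|-\|A\|$. Any square $Q=[-R,R]^2$ with $R\ge\|A\|+2\epsilon$
contains $\Lambda_\epsilon(A)$ and has $\varphi\ge2\epsilon$ on its boundary.
Thus Assumption~\ref{ass} holds automatically, after $L$ is increased by a
constant factor, and Theorem~\ref{thm:nep} takes the following form.

\begin{theorem}\label{thm:matrix}
Let $A\in\C^{n\times n}$ have at most $\nu$ nonzero entries, where
$n\le\nu\le n^{\omega-1}$. Let these entries and $\epsilon>0$ be fixed-point
numbers of at most $L$ bits, and let $0<\delta\le1$ satisfy
$\log_2(n/\delta)\le L$. A randomized algorithm computes $\alpha_\epsilon(A)$ to
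within $\delta$, with probability at least $1-2^{-L}$, in
$n^{2+o(1)}\nu^{(\omega-2)/(\omega-1)}L^{O(1)}$ bit operations.
\end{theorem}

Only products with $A$ and $A^*$ are used. The same bound therefore holds for
every matrix of cost $\nu$ and norm at most $2^L$. This includes sparse matrices
with a low-rank feedback term.

\subsection{Lower bound, and the first-order estimate}
The \emph{$k$-cycle hypothesis} \cite{AHRVW} states that for every $c>0$ there
is a $k$ such that no randomized algorithm detects a cycle of length $k$ in
directed graphs with $E$ edges in time $O(E^{2-c})$. Reductions from short
cycles to spectral sums appear in \cite{MNSUW}. In the reduction below, a closed
walk makes one pair of eigenvalues ill conditioned.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$. From a directed graph with $N\ge2$ vertices and $E$ edges, one can
construct in nearly linear time a number $\epsilon_0\ge N^{-O(1)}$ and an upper
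triangular matrix $A$ of order $n=(k+1)N$. The matrix has simple eigenvalues,
each labeled by a vertex, and at most $n+kE$ nonzero entries of $O(\log N)$
bits. For all $0<\epsilon\le\epsilon_0$, the following hold.
\begin{enumerate}
\item If the graph has no closed walk of length $k$, then $\alpha_\epsilon(A)$
and $\mathcal R_\epsilon(A)$ are at most $2\epsilon$.
\item Otherwise both are at least $10\epsilon$, and the label of every maximizer
in \eqref{eq:first} lies on such a walk.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h,\beta,\eta$ be the largest powers of two such that
\[
 h\le1/(10kN),\qquad \beta\le h/(2n^2),\qquad \eta\le(\beta/k)^k/20,
\]
and put $\epsilon_0:=\eta/16$. Index $A$ by the pairs $(j,v)$ with $0\le j\le k$
and $1\le v\le N$. The diagonal entry at $(j,v)$, labeled by $v$, is
$-j+\ii hv$ for $j<k$ and $\ii(hv+\eta)$ for $j=k$. For every edge $v\to v'$ and
$j<k$, the entry in position $((j,v),(j+1,v'))$ is $\beta$. All other entries
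vanish. The diagonal entries are at least $h/2$ apart, except for the
\emph{twins} $(0,v)$ and $(k,v)$. These are joined by a path in the graph of $A$
exactly when $v$ lies on a closed walk of length $k$.

An entry of $(zI-A)^{-1}$ is a sum over paths. A path of length $l$ contributes
$\beta^l\prod(z-\lambda)^{-1}$, where $\lambda$ runs over the diagonal entries
along it. The residue at an eigenvalue $\mu$ is the spectral projector $P_\mu$,
and $\|P_\mu\|=1/|y_\mu^*x_\mu|$.

Suppose that $\mu$ is not joined to a twin, and let $e_\mu$ be the corresponding
coordinate vector. Each nonzero entry of $P_\mu-e_\mu e_\mu^*$ has modulus at
most $N^{l-1}(2\beta/h)^l\le n^{-2}$ for some $l\ge1$. So
$\|P_\mu-e_\mu e_\mu^*\|\le1/n$, and $\mu$ contributes at most $2\epsilon$ to
\eqref{eq:first}. If this applies to every $\mu$, then the expansion
$(zI-A)^{-1}=\sum_\mu P_\mu/(z-\mu)$ gives
$\|(zI-A)^{-1}\|\le2/\dist(z,\Lambda(A))$. Part 1 follows.

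Now let $v$ lie on a closed walk, and put $\mu=\ii hv$. The entry
$((0,v),(k,v))$ of the resolvent is
\[
 \frac{c(z)}{(z-\mu)(z-\mu-\ii\eta)},\qquad
 c(z):=\beta^k\sum\ \prod_{j=1}^{k-1}\frac1{z+j-\ii hv_j},
\]
where the sum is over the closed walks $v,v_1,\dots,v_{k-1},v$. For
$z=\mu+x$ with $0\le x\le\eta$, every denominator in $c(z)$ has modulus at most
$k$ and argument at most $1/(10k)$ in absolute value. Hence
$|c(z)|\ge\beta^kk^{1-k}\cos(1/10)\ge20\eta$. Taking $x=0$ gives
$\|P_\mu\|\ge20$, so $\mathcal R_\epsilon(A)\ge20\epsilon$. For $x=10\epsilon$
the entry has modulus at least $20\eta/(10\epsilon\sqrt2\,\eta)>1/\epsilon$, so
$\alpha_\epsilon(A)\ge10\epsilon$. By the preceding paragraph, every maximizer
in \eqref{eq:first} is joined to its twin.
\end{proof}

\begin{corollary}\label{cor:lower}
Assume the $k$-cycle hypothesis, and let $c>0$. With $L$ as in
Theorem~\ref{thm:matrix}, no randomized algorithm with running time
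$n^{2-c}L^{O(1)}$ computes $\alpha_\epsilon(A)$ to within $\delta=\epsilon$, or
finds a maximizer in \eqref{eq:first}. This holds even for triangular matrices
with simple eigenvalues and $O(n)$ nonzero entries.
\end{corollary}
\begin{proof}
Color the vertices at random by residues modulo $k$, and keep only the edges
that raise the color by one \cite{AYZ}. A given $k$-cycle survives with
probability at least $k^{-k}$, and every remaining closed walk of length $k$ is
a cycle. Delete or add isolated vertices so that their total number $N$ is twice
the original number of edges, and apply Theorem~\ref{thm:lower} with
$\epsilon=\epsilon_0$. An approximation of $\alpha_\epsilon(A)$ distinguishes
the two cases. So does a maximizer, because we can check in linear time whether
its label lies on a closed walk of length $k$. A constant number of repetitions
completes the reduction.
\end{proof}

All eigenvectors of a sparse triangular matrix with simple eigenvalues can be
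found by substitution in $O(n^2)$ arithmetic operations. On this class, then,
the hypothesis rules out a worst-case improvement in the exponent over
evaluating \eqref{eq:first} at every eigenvalue, as is done in \cite{AM}. This
is so although the eigenvalues are known and each shifted system can be solved
in linear time.

\section{Concluding remarks}
For matrices with $O(n)$ nonzero entries, the pseudospectral abscissa can be
computed globally by a randomized algorithm whose cost has exponent
$3-1/(\omega-1)<\omega$ in $n$ and is polylogarithmic in the accuracy. Under
Assumption~\ref{ass}, the same is true for sparse nonlinear eigenvalue problems.
Under the $k$-cycle hypothesis, the best exponent is at least $2$. We do not
know where it lies between these bounds.

Theorem~\ref{thm:program} is not specific to pseudospectra. It applies to any
short rational iteration in one sparse matrix whose iterates stay bounded, such
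as repeated squaring of a power bounded matrix.

Our results concern asymptotic complexity, and we report no experiments. The
algorithm works with about $n^{1-1/(\omega-1)}$ bits per number. This is
included in the operation counts, but the lower order factors are large. Whether
a similar saving is possible in ordinary floating point arithmetic remains open.

\appendix
\section{Proof of Lemma \ref{lem:toep}}\label{app:toep}
\begin{proof}
The product $SY$ is a block convolution and is computed by the FFT. The matrix
$S^{(\theta)}Y$ is the lower half of the solution of
\[
 X\begin{bmatrix}U\\V\end{bmatrix}=\begin{bmatrix}Y\\0\end{bmatrix},\qquad
 X:=\begin{bmatrix}\theta I&S\\-S^*&\theta I\end{bmatrix}.
\]
We have $X+X^*=2\theta I$. After interleaving the two halves, $X$ is block
Toeplitz with blocks of order $2s$.

For $0<a\le1$, call a matrix $C$ \emph{$a$-accretive} if
$C+C^*\succeq a(I+C^*C)$. This implies $\|C\|,\|C^{-1}\|\le2/a$. The property
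passes to principal submatrices and to the inverse, hence also to Schur
complements. After a perturbation of norm at most $a/10$, the matrix is still
$(a/2)$-accretive. Let $\Delta:=\diag(\rho^jI)_{0\le j<m}$, where
$\rho=1+2^{-O(p)}$ is so close to one that $X\Delta$ is $a$-accretive with
$a=2^{-O(p)}$.

If $Z$ is the block cyclic downshift, then $ZX\Delta-\rho^{-1}X\Delta Z$
vanishes outside its first block row and last block column. As in \cite{GKO},
conjugating $X\Delta$ by the unitary block Fourier transform gives an
$a$-accretive matrix $C$ with $DC-\rho^{-1}CD=GH$. Here $D=\diag(\zeta^jI)$ for
a primitive $m$th root of unity $\zeta$, and the \emph{generators} $G$ and $H$
have $4s$ columns and $4s$ rows, respectively. Blockwise,
\begin{equation}\label{eq:cauchy}
 C_{ij}=\frac{G_iH_j}{\zeta^i-\rho^{-1}\zeta^j}.
\end{equation}
The denominators are at least $2^{-O(p)}$, and
$\zeta^j/(\zeta^i-\rho^{-1}\zeta^j)$ depends only on $i-j$. So a contiguous
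submatrix with $m'\times m'$ blocks can be multiplied, on either side, by a
matrix of width $O(s)$ with $O(m')$ block products and $O(s^2)$ FFTs of length
$O(m')$. The inverse $C^{-1}$ has the same form, with the two sets of nodes
exchanged and with generators $-C^{-1}G$ and $HC^{-1}$.

It suffices to compute these generators, which we do by the usual recursion.
Split $C$ into halves and treat $C_{11}$ first. Multiply the displacement
equation by $[\,-C_{21}C_{11}^{-1},\ I\,]$ on the left and by
$\left[\begin{smallmatrix}-C_{11}^{-1}C_{12}\\ I\end{smallmatrix}\right]$ on the
right. This shows that the Schur complement has the form \eqref{eq:cauchy}, with
generators
\[
 G_2-C_{21}C_{11}^{-1}G_1,\qquad H_2-H_1C_{11}^{-1}C_{12}
\]
of unchanged width. Treat it recursively. Then $C^{-1}G$ and $HC^{-1}$ follow
from the block LU factorization by a bounded number of structured products.

For the rounding errors, each call regards the generators it receives as exact
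data, and is asked for a prescribed number of correct bits. This is legitimate
because every pair of generators defines a matrix \eqref{eq:cauchy}. At depth
$j$ we maintain that the matrix is $(a2^{-j})$-accretive and that its generators
have norm $2^{O(p(j+1))}$. Under these bounds, three kinds of maps are locally
Lipschitz with constant $2^{O(p\log2m)}$: the maps from generators to matrices,
the products within a call, and the exact answer to the second subproblem as a
function of its generators. So the invariants are preserved, and a call meets
its accuracy, if its own arithmetic and its two subcalls are accurate to
$O(p\log2m)$ further bits. The depth is $\log_2m$, so $O(p\log^22m)$ bits
suffice.

The dense matrices of order $2s$ at the leaves are inverted by the same
recursion without generators. This takes $O(s^\omega)$ operations each, and at
most a further factor $O(\log2s)$ in the precision. Summing over the levels
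gives the asserted cost.
\end{proof}

\section{Proof of Lemma \ref{lem:newton}}\label{app:newton}
\begin{proof}
An affine change of variable leaves $W$ unchanged. We may therefore take $a=-1$
and $b=1$, at the price of replacing $L$ by $O(L)$. For $z\notin[-1,1]$ write
$z=(u+u^{-1})/2$ with $|u|<1$. Then $r(z):=r_{-1,1}(z)=(1-u)/(1+u)$. Newton's
iteration squares $(y-r)/(y+r)$, which equals $u$ for $y=1$. So the scalar
iterates are
\[
 y_j(z)=\frac{1-u}{1+u}\cdot\frac{1+u^{2^j}}{1-u^{2^j}} .
\]
They are holomorphic and nonzero off $[-1,1]$, including at infinity.

In the situation of part 1, a Neumann series gives $\eta=2^{-O(L)}$ such that
the resolvent of $M$ is bounded by $2^{O(L)}$ on and inside the ellipse
$\mathcal E:|u|=1-\eta$. Every $f$ that is holomorphic off $[-1,1]$ and at
infinity satisfies
\[
 f(M)=f(\infty)I+\frac1{2\pi\ii}\oint_{\mathcal E}f(z)(M-zI)^{-1}\,dz .
\]
On $\mathcal E$ we have $|y_j|^{\pm1}\le4\eta^{-2}$ and
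$|y_j-r|\le4\eta^{-2}(1-\eta)^{2^j}$. Also $y_j(\infty)=r(\infty)=1$. Part 1
follows.

For part 2, an eigenvalue of $M$ on the segment gives a real eigenvalue $w\le0$
of $W$. On a corresponding eigenvector of $M$, the matrix $Y_k$ acts as a
nonzero real number $y$. Thus $I-WY_k^{-2}$ has the eigenvalue $1-w/y^2\ge1$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AM} W. Ahmed and E. Mengi. Approximation of the pseudospectral abscissa
via eigenvalue perturbation theory. arXiv:2506.05535, 2025.
\bibitem{ADV} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and
R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.
\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM} 42,
1995.
\bibitem{AHRVW} B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams,
and N. Wein. Algorithms and hardness for diameter in dynamic graphs. ICALP,
2019.
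\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava.
Pseudospectral shattering, the sign function, and diagonalization in nearly
matrix multiplication time. \emph{Found. Comput. Math.} 23, 2023.
\bibitem{BM} P. Benner and T. Mitchell. Extended and improved criss-cross
algorithms for computing the spectral value set abscissa and radius.
\emph{SIAM J. Matrix Anal. Appl.} 40, 2019.
\bibitem{BA} R. R. Bitmead and B. D. O. Anderson. Asymptotically fast solution
of Toeplitz and related systems of linear equations. \emph{Linear Algebra Appl.}
34, 1980.
\bibitem{BLO} J. V. Burke, A. S. Lewis, and M. L. Overton. Robust stability and
a criss-cross algorithm for pseudospectra. \emph{IMA J. Numer. Anal.} 23, 2003.
\bibitem{Bye} R. Byers. A bisection method for measuring the distance of a
stable matrix to the unstable matrices. \emph{SIAM J. Sci. Statist. Comput.} 9,
1988.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm
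inequalities for polynomials over convex bodies in $\mathbb R^n$.
\emph{Math. Res. Lett.} 8, 2001.
\bibitem{CEMMR} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao. Does
block size matter in randomized block Krylov low-rank approximation? Preprint,
2025.
\bibitem{EGGSV} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and
G. Villard. Faster inversion and other black box matrix computations using
efficient block projections. ISSAC, 2007.
\bibitem{Fre} R. Freivalds. Probabilistic machines can use less running time.
IFIP Congress, 1977.
\bibitem{GKO} I. Gohberg, T. Kailath, and V. Olshevsky. Fast Gaussian
elimination with partial pivoting for matrices with displacement structure.
\emph{Math. Comp.} 64, 1995.
\bibitem{GO} N. Guglielmi and M. L. Overton. Fast algorithms for the
approximation of the pseudospectral abscissa and pseudospectral radius of a
matrix. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
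\bibitem{Hig} N. J. Higham. \emph{Functions of Matrices}. SIAM, 2008.
\bibitem{KCC} V. R. Kosti\'c, Lj. Cvetkovi\'c, and D. Lj. Cvetkovi\'c. Scalable
pseudospectral analysis via low-rank approximations of dynamical systems.
arXiv:2602.01721, 2026.
\bibitem{KV} D. Kressner and B. Vandereycken. Subspace methods for computing the
pseudospectral abscissa and the stability radius. \emph{SIAM J. Matrix Anal.
Appl.} 35, 2014.
\bibitem{MMMV} K. Meerbergen, E. Mengi, W. Michiels, and R. Van Beeumen.
Computation of pseudospectral abscissa for large-scale nonlinear eigenvalue
problems. \emph{IMA J. Numer. Anal.} 37, 2017.
\bibitem{MM} V. Mehrmann and E. Mengi. Minimization of the pseudospectral
abscissa of a quadratic matrix polynomial. arXiv:2409.04297, 2024.
\bibitem{MG} W. Michiels and N. Guglielmi. An iterative method for computing the
pseudospectral abscissa for a class of nonlinear eigenvalue problems.
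\emph{SIAM J. Sci. Comput.} 34, 2012.
\bibitem{Mor} M. Morf. Doubling algorithms for Toeplitz and related equations.
ICASSP, 1980.
\bibitem{MNSUW} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and
D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication:
algorithms and hardness. ITCS, 2018.
\bibitem{Nie} Z. Nie. Matrix anti-concentration inequalities with applications.
STOC, 2022.
\bibitem{OAI} OpenAI. An upper bound of $9/4$ for the matrix multiplication
exponent. Preprint, github.com/openai/math, 2026.
\bibitem{PV} R. Peng and S. Vempala. Solving sparse linear systems faster than
matrix multiplication. SODA, 2021.
\bibitem{SSZ} R. Shah, N. Srivastava, and E. Zeng. Sparse pseudospectral
shattering. Preprint, 2024.
\bibitem{TE} L. N. Trefethen and M. Embree. \emph{Spectra and Pseudospectra}.
Princeton University Press, 2005.
\end{thebibliography}
\end{document}
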